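# A Coding Theorem for Active Labeling

Claude

*Autonomous unpublished manuscript*

A partial question about a label is cheaper than the label itself, but it also teaches less. In this paper, we compute the exchange rate. We consider any loss on finite spaces, any finite family of questions, and a wide class of noise conditions. We show that the minimax excess risk over classes of $N$ predictors, after $T$ questions, is $(1+o(1))\,\Phi(\log N/T)$ as soon as $\log T=o(\log N)$. The function $\Phi$ is defined by an optimization problem on a single output. The same formula gives the minimax regret of every finite partial monitoring game with expert advice, leading constant included. A variant covers repeated questions on the same sample. In several cases $\Phi$ is explicit. For instance, in agnostic classification with $m$ classes, one full label is asymptotically worth $4(1-1/m)^2$ examples that carry a single yes/no answer.

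## 1 Introduction

When inputs are abundant and annotations are expensive, one has to decide what to ask the annotator. Cabannes et al. (2022) formalized this decision as the *active labeling* problem, which is the endpoint of the thesis of Cabannes (2022). The learner is allowed $T$ questions of the form $\mathbf 1_{Y_i\in S}$, and is judged on the risk of its final predictor.

For median regression, they showed that one question per sample yields the optimal rate $T^{-1/2}$, with a constant that grows polynomially in the output dimension. For discrete outputs, they left open how the structure of the loss should be used, and whether one can beat the $\log_2 m$ questions that identify a label by bisection. The thesis also suggests that coding theory should have something to say on the matter.

We show that the problem obeys a coding theorem in the sense of Shannon. Think of the best predictor in the class as giving a *hint* on each output. A hint has a value, which is the loss it saves. It also has a leakage, which is the information that the best question reveals about it. Hard problems are made of valuable hints that leak little, and this trade-off determines the minimax risk exactly.

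### 1.1 Contributions

- We determine the minimax excess risk of streaming active labeling up to a factor $1+o(1)$, with non-asymptotic bounds (Theorem 1). One formula covers slow rates, fast rates and non-learnable problems.
- We obtain the same result for the regret when predictions and questions are tied together, as in bandits, pricing and partial monitoring (Theorem 2).
- We treat agnostic active labeling with resampling, for any family of sets (Theorem 3).
- We evaluate the formula for classification, structured losses, partial labels and bandits (Section 4).

### 1.2 Related work

**Learning from questions.** Arnal et al. (2024) use entropy coding to find the mode of a distribution from set questions, without inputs. Hutton et al. (2026) study PAC learning with a general family of queries, through the cost of separating labels with decision trees. Su et al. (2026) consider random subset questions. Erez et al. (2024) show that, for questions of the form "is it $y$?", the leading term of the sample complexity does not grow with the number of classes. For partial labels, learnability under an ambiguity condition goes back to Cour et al. (2011) and Liu and Dietterich (2014).

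**Online learning.** With full information, sharp constants follow from random experts (Cesa-Bianchi et al., 1997; Vovk, 1998). With partial feedback, the exponent of $T$ is known for every finite game (Bartók et al., 2014), and Balagopalan et al. (2026) give efficient contextual algorithms. For bandits with $m$ arms and $N$ experts, the order $\sqrt{mT\log(N/m)}$ was settled only recently (Auer et al., 2002; Kale, 2014; Chase et al., 2025).

**Techniques.** Our upper bounds adapt known tools:

- the information ratio of Russo and Van Roy (2016);
- its combination with minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019);
- its constructive forms (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023).

The existing converses apply to a fixed decision problem. They lose subpolynomial factors (Lattimore, 2022) or the logarithm of the number of decisions (Foster et al., 2022).

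Our main contribution is an exact converse, in the worst case over classes of a given size. It builds on the soft covering lemma of Wyner (1975), with a union bound in the style of Goldfeld et al. (2016). To our knowledge, no such result was available for general partial feedback.

## 2 Learning from questions

In this section, we describe the problem and define the function $\Phi$. Logarithms are natural.

Let $\mathcal Y$ be a finite output space, $\mathcal Z$ a finite prediction space with $|\mathcal Z|\ge2$, and $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ a loss. Given a distribution $\rho$ on $\mathcal X\times\mathcal Y$, the risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal R(f)=\mathbb E_\rho[\ell(f(X),Y)]$. We write $\rho|_x$ for the law of $Y$ given $X=x$.

A *question* $q$ is a Markov kernel from $\mathcal Y$ to a finite set of answers $\mathcal O$, and $O_q$ denotes its answer about $Y$. We fix a finite family $\mathcal Q$ of questions. This covers the yes/no questions $\mathbf 1_{Y\in S}$, annotators who make mistakes, dialogues of bounded length, and full labels.

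**Assumption 1 (Noise condition).** *We are given compact convex sets $(\mathcal P_z)_{z\in\mathcal Z}$ of laws on $\mathcal Y$, not all empty, of one of two kinds.*

- *Agnostic: every $\mathcal P_z$ is the whole simplex.*
- *Well-specified: $z$ minimizes $\mathbb E_{Y\sim p}[\ell(\cdot,Y)]$ for every $p\in\mathcal P_z$.*

*A distribution $\rho$ is admissible for a class $\mathcal F$ if some $f^*\in\mathcal F$ satisfies $\rho|_x\in\mathcal P_{f^*(x)}$ for all $x$.*

Deterministic labels and hard margin conditions are of the second kind. In both cases, we can and do take $f^*$ to minimize the risk over $\mathcal F$.

**Streaming active labeling.** The learner knows $\mathcal F$ and sees the inputs of an i.i.d. sample $(X_t,Y_t)_{t\le T}$. For $t=1,\dots,T$, it asks one question about $Y_t$, which may depend on the previous answers. It then outputs any predictor $\hat f$. It may randomize. We study
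$$
\mathcal E(T,N)=\sup_{\mathcal X,\ |\mathcal F|\le N}\ \inf_{\text{learner}}\ \sup_{\rho\text{ admissible}}\ \mathbb E\,\mathcal R(\hat f)-\mathcal R(f^*).
$$

**Definition 1 (Hint).** *A hint is a law $P$ of a pair $(Z,Y)$ such that $P(\cdot\mid Z=z)\in\mathcal P_z$ whenever $P(Z=z)>0$. For $a\in\mathcal Z$ and a question $q$, we set*
$$
V_a(P)=\mathbb E_P[\ell(a,Y)-\ell(Z,Y)],\qquad I_q(P)=I(Z;O_q),
$$
*where $I(\cdot\,;\cdot)$ is mutual information. The value of the hint is $V(P)=\min_aV_a(P)$, and its leakage is $I(P)=\max_{q\in\mathcal Q}I_q(P)$.*

Let $\mathcal A\subset\mathcal Z\times\mathcal Q$ be a non-empty set of allowed pairs of a prediction and a question. Unless stated otherwise, $\mathcal A=\mathcal Z\times\mathcal Q$. Define
$$
\Lambda(\lambda)=\max_{P\text{ hint}}\ \min_{(a,q)\in\mathcal A}\{V_a(P)-\lambda I_q(P)\},\qquad
\Phi(R)=\inf_{\lambda\ge0}\{\lambda R+\Lambda(\lambda)\}.\tag{1}
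$$
A hint whose $Z$ is constant and optimal shows that $\Lambda\ge0$. Hence $\Phi$ is concave and non-decreasing, with values in $[0,1]$.

When $\mathcal A=\mathcal Z\times\mathcal Q$, the function $\Phi$ is, on $(0,\infty)$, the least non-decreasing concave function above the points $(I(P),V(P))$. With full labels, this is a worst-case form of the value of information of Stratonovich (1965).

## 3 Statistical analysis

In this section, we state the three main theorems. We take $T,N\ge2$ and set
$$
R=\frac{\log N}{T},\qquad B=\big\lceil T\,|\mathcal Z|\log(3|\mathcal Q||\mathcal O|)\big\rceil,\qquad \varepsilon=\Big(\frac{\log B}{\log N}\Big)^{1/3}.
$$

### 3.1 One question per sample

**Theorem 1 (Coding theorem for active labeling).** *Under Assumption 1,*
$$
(1-6\varepsilon)\,\Phi(R)-2T^{-2}\ \le\ \mathcal E(T,N)\ \le\ \Phi(R).
$$

By concavity, $\Phi(R)\ge\min(R,1)\,\Phi(1)$. Unless $\Phi$ vanishes, we thus have $\mathcal E(T,N)\sim\Phi(\log N/T)$ whenever $T\to\infty$ and $\log T=o(\log N)$. The size of the output space enters the error only through $\log B$, which matters for structured outputs.

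The upper bound is attained by the following procedure.

> **Algorithm 1 (Exponential weights with optimized questions).** Fix $\lambda\ge0$, and start from uniform weights $w_1$ on $\mathcal F$. For $t=1,\dots,T$:
> 1. Compute the vote $\mu_t(z)=\sum_{f:f(X_t)=z}w_t(f)$.
> 2. Draw a prediction $a_t$, a question $q_t$ and an update rule $\beta_t$ from the strategy that Lemma 1 associates with $\mu_t$.
> 3. Observe the answer $O_t$, and set $w_{t+1}(f)=w_t(f)\,\beta_t(f(X_t)\mid O_t)/\mu_t(f(X_t))$.
>
> Output the prediction rule $x\mapsto a_t$ of a uniformly chosen round.

The strategy in step 2 solves a game whose size depends neither on $N$ nor on $T$.

*Sketch for Theorem 1, details in Appendices A and B.* At each round, the algorithm either predicts well or increases the log-weight of $f^*$, which can grow by at most $\log N$.

For the converse, we draw $N$ predictors at random, and let one of them generate the outputs through an extremal hint. The difficulty is that the learner sees all the predictors and can aim its questions at its current suspects. We show that this does not help: until the leakage approaches $\log N$, the true predictor behaves like an independent one that the learner was never shown.

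### 3.2 When predictions and questions are tied

In pricing or in bandit problems, the prediction determines what is observed, and the goal is to minimize regret. We model this with an arbitrary set $\mathcal A$.

An adversary first fixes $f^*\in\mathcal F$. At round $t$, knowing the past, it chooses $X_t$ and a law in $\mathcal P_{f^*(X_t)}$ for $Y_t$. The learner sees $X_t$, plays $(a_t,q_t)\in\mathcal A$, and observes the answer to $q_t$. Let $\operatorname{Reg}(T,N)$ be the minimax value of
$$
\mathbb E\sum_{t\le T}\big[\ell(a_t,Y_t)-\ell(f^*(X_t),Y_t)\big],
$$
in the worst case over classes of size at most $N$. Partial monitoring with expert advice is the agnostic case with $\mathcal A=\{(z,q_z):z\in\mathcal Z\}$.

**Theorem 2 (Exact minimax regret).** *Under Assumption 1, for every $\mathcal A$,*
$$
(1-6\varepsilon)\,\Phi(R)-2T^{-2}\ \le\ \operatorname{Reg}(T,N)/T\ \le\ \Phi(R).
$$

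In other words, the information ratio bound $\inf_\lambda\{\lambda\log N+T\Lambda(\lambda)\}$ is asymptotically exact in every finite game with many experts.

### 3.3 Resampling

We now give the learner a pool of $n$ i.i.d. inputs and a budget of $T$ questions $\mathbf 1_{Y_i\in S}$. Both the index $i$ and the set $S\in\mathcal S$ are chosen adaptively, and samples may be revisited. The family $\mathcal S\subset2^{\mathcal Y}$ contains a set other than $\emptyset$ and $\mathcal Y$. Let $\mathcal E^{\rm res}(T,N,n)$ be the agnostic minimax excess risk.

A *tree* is an adaptive sequence of questions from $\mathcal S$ about one output, each of which splits the current set of candidates. A tree ends with a candidate set $C(Y)$ after $d(Y)$ questions. There are finitely many trees, and their depth is at most $D=|\mathcal Y|$. Leakage is now counted per question:
$$
I^{\rm res}(P)=\max_{\text{non-empty trees}}\frac{I(Z;C(Y))}{\mathbb E[d(Y)]},\qquad
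\Psi(R)=\sup\{V(P):I^{\rm res}(P)\le R\}.
$$

**Theorem 3 (Coding theorem with resampling).** *Fix $\ell$ and $\mathcal S$, and suppose that no prediction is optimal for all outputs at once. If $\log T=o(\log N)$, $\log N=o(T)$ and $T\le n\le e^T$, then*
$$
\mathcal E^{\rm res}(T,N,n)\sim\Psi(\log N/T).
$$

The proof is in Appendix C. It shows which code is the right one. The tree should not describe $Y$ as briefly as possible. It should maximize the information per question about the prediction of the best predictor.

## 4 Exact learning curves

In this section, we evaluate $\Phi$ on examples. Proofs are in Appendix D. We use the function
$$
J(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},
$$
and its inverse $J^{-1}:[0,\log 2]\to[0,1]$.

### 4.1 Classification

**Proposition 1.** *Consider the 0-1 loss on $m$ classes.*

1. *In the agnostic case, with all yes/no questions and $m$ even,*
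$$\Phi(R)=(1-\tfrac1m)\,J^{-1}\big(\min(R,\log2)\big).$$
2. *With deterministic labels, all yes/no questions and $m$ even,*
$$\Phi(R)=(1-\tfrac1m)\min(R/\log2,\,1).$$
3. *In the agnostic case, for any $m$ and any family of sets that contains the singletons, $\Phi(R)\sim(1-\frac1m)\sqrt{2R}$ as $R\to0$. With full labels, $\Phi(R)\sim\sqrt{R/2}$.*

Replacing each label by one yes/no answer therefore multiplies the required number of examples by $4(1-1/m)^2$ in the limit. This factor stays below four, whereas bisection pays $\log_2m$.

### 4.2 Structured losses

Let $\Gamma$ be the infimum of $\max_z\|\psi(z)\|\cdot\max_y\|\varphi(y)\|$ over all Hilbert space decompositions
$$
\ell(z,y)=\langle\psi(z),\varphi(y)\rangle+\ell_1(z)+\ell_2(y).
$$
Call $\ell$ *homogeneous* if it is invariant under a group that acts transitively on both $\mathcal Z$ and $\mathcal Y$.

**Proposition 2.** *In the agnostic case, with all yes/no questions, $\Phi(R)\le\Gamma\sqrt{\pi R}$. The same bound holds with a single non-adaptive random question. If $\ell$ is homogeneous, then*
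$$
\Phi(R)\ge(1-o(1))\,\Gamma\sqrt{2R}\qquad\text{as }R\to0,
$$
*and $\Gamma$ is the sum of the singular values of the centered loss, seen as a kernel for the uniform measures.*

Edmonds et al. (2020) found a similar role for factorization norms in non-interactive local privacy.

**Example 1 (One question is enough).** If $\ell(z,y)=\|\varphi(z)-\varphi(y)\|^2\le1$, Jung's theorem gives $\Gamma\le1$. Hence $\mathcal E(T,N)\le\sqrt{\pi\log N/T}$. This covers the normalized Hamming and Kendall losses. By Schoenberg's theorem, it also covers the Euclidean distance on any finite set of diameter one, in any dimension.

**Example 2 (One question is not enough).** On $\mathbb F_2^{2k}$, take $\ell(z,y)=\sum_{i\le k}x_ix_{k+i}\bmod2$, where $x=z+y$. With $m=4^k$, all non-trivial Fourier coefficients have modulus $1/(2\sqrt m)$, so $\Gamma=(m-1)/(2\sqrt m)$. Streaming then needs of order $m$ times more examples than full supervision, while resampling loses at most a factor $\log_2m$.

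### 4.3 Partial labels

Suppose that the class is a deterministic function of the input, and that the learner only sees a set $S$ that contains it. The sets are produced by an unknown mechanism that may depend on the input. We only assume that, given the input, each wrong class belongs to $S$ with probability at most $\eta<1$.

This fits Assumption 1. The output is the pair formed by the class and $S$, the loss is the 0-1 loss on the class, and the only question reveals $S$.

**Proposition 3.** *Let $\operatorname{Log}$ be the linear interpolation of $\log$ between integers, and let*
$$
R_k=\log k-\operatorname{Log}\big(1+\eta(k-1)\big).
$$
*With $m$ classes, $\Phi$ is the least non-decreasing concave function above the points $(R_k,1-1/k)$, $1\le k\le m$. In particular, for small $R$,*
$$
\Phi(R)=R\max_{2\le k\le m}\frac{1-1/k}{R_k}.
$$

### 4.4 Regret

**Proposition 4.** *Suppose that $\log T=o(\log N)$ and $\log N=o(T)$.*

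1. *For bandits with expert advice, $m$ arms and binary losses,*
$$\operatorname{Reg}(T,N)\sim\sqrt{(m-1)\,T\log N/2}.$$
2. *For binary prediction with the 0-1 loss, where the label is seen only by paying a fee $c>0$,*
$$\operatorname{Reg}(T,N)\sim\tfrac32\,(c\log N)^{1/3}\,T^{2/3}.$$

## 5 Limitations

Our results describe the hardest class of a given size, and a particular class may be easier. The lower bounds are sharp only when $N$ is superpolynomial in $T$, while the upper bounds of Theorems 1 and 2 hold for all $N$ and $T$. The lower bound of Theorem 2 uses an adaptive adversary, whereas Theorems 1 and 3 use i.i.d. data. Theorem 3 is restricted to the agnostic case and to $R\to0$. Finally, Algorithm 1 enumerates the class, so it is not efficient for large models.

## 6 Conclusion

We have shown that the minimax cost of learning from partial feedback reduces to a trade-off, on a single output, between the value of a hint and its leakage. Annotation protocols can thus be compared exactly before any data is collected. Natural follow-ups are to attain $\Phi$ with access to a risk minimization oracle only, and to find the exact curve with resampling under noise conditions.

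# Appendix

## A Upper bounds in Theorems 1 and 2

**Lemma 1 (One round).** *Let $\lambda\ge0$, $\delta>0$, and let $\mu$ be a law on $\mathcal Z$. There is a finitely supported random triple $(a,q,\beta)$ with the following properties. The pair $(a,q)$ lies in $\mathcal A$, and each $\beta(\cdot\mid o)$ is a positive probability vector on $\operatorname{supp}\mu$. For all $z\in\operatorname{supp}\mu$ and $p\in\mathcal P_z$, with $Y\sim p$ drawn independently,*
$$
\mathbb E\Big[\ell(a,Y)-\ell(z,Y)-\lambda\log\frac{\beta(z\mid O_q)}{\mu(z)}\Big]\le\Lambda(\lambda)+\delta.
$$

*Proof.* The hints with $Z\in\operatorname{supp}\mu$ form the convex hull of the sets $\delta_z\otimes\mathcal P_z$, $z\in\operatorname{supp}\mu$. This set is compact, and we may assume that it is non-empty. For a deterministic triple $\sigma=(a,q,\beta)$, the function
$$
g(\sigma,P)=V_a(P)-\lambda\,\mathbb E_P\log\frac{\beta(Z\mid O_q)}{\mu(Z)}
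$$
is affine in $P$.

Letting $\beta$ approach the posterior law of $Z$ makes the last expectation approach $I_q(P)+\operatorname{KL}(P_Z\|\mu)$, which is at least $I_q(P)$. Hence $\inf_\sigma g(\sigma,P)\le\Lambda(\lambda)$ for every $P$.

By compactness, finitely many triples suffice to have $\min_\sigma g(\sigma,P)<\Lambda(\lambda)+\delta$ for all $P$. The minimax theorem provides a mixture of those triples that achieves this bound against every $P$. We apply it to $P=\delta_z\otimes p$. ∎

In Algorithm 1, each $w_t$ is a positive probability vector. Therefore
$$
\sum_{t\le T}\log\frac{\beta_t(f^*(X_t)\mid O_t)}{\mu_t(f^*(X_t))}=\log\frac{w_{T+1}(f^*)}{w_1(f^*)}\le\log N.
$$
Apply Lemma 1 with $z=f^*(X_t)$, conditionally on the past, on $X_t$ and on the law of $Y_t$. Summing over $t$ bounds the regret by $\lambda\log N+T(\Lambda(\lambda)+\delta)$. The infimum over $\lambda$ and $\delta$ is $T\Phi(R)$.

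With i.i.d. data, the expected risk of the prediction rule of round $t$ equals $\mathbb E\,\ell(a_t,Y_t)$. Averaging over $t$ gives $\mathcal E(T,N)\le\Phi(R)$. ∎

## B Lower bounds in Theorems 1 and 2

### B.1 Three lemmas

The first lemma replaces the true predictor by one that the learner has never seen.

**Lemma 2 (Decoupling).** *Let $\zeta^0,\dots,\zeta^N$ be i.i.d. variables on a finite set, and let $\tau$ take at most $K$ values. Suppose that, for $j=0,\dots,N$,*
$$
\mathbb P_j(\tau\mid\zeta^0,\dots,\zeta^N)=c(\tau,\zeta^1,\dots,\zeta^N)\,\pi(\tau,\zeta^j),
$$
*where the non-negative functions $c$ and $\pi$ do not depend on $j$. For fixed $\tau$, set $\bar\pi(\tau)=\mathbb E\,\pi(\tau,\zeta^0)$ and $L(\tau,\zeta)=\pi(\tau,\zeta)/\bar\pi(\tau)$. Then, for any $M>0$ and any function $G$ with values in $[0,1]$,*
$$
\frac1N\sum_{j=1}^N\mathbb E_j\,G(\tau,\zeta^j)\ \ge\ \mathbb E_0\big[G(\tau,\zeta^0)\,\mathbf 1_{L(\tau,\zeta^0)\le M}\big]-\sqrt{\frac{2M\log K}N}.
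$$

*Proof.* Values of $\tau$ with $\bar\pi(\tau)=0$ never occur, and we discard them. Let $Q(\tau)=c(\tau,\zeta^1,\dots,\zeta^N)\,\bar\pi(\tau)$. This is the law of $\tau$ given $\zeta^1,\dots,\zeta^N$ under $\mathbb P_0$, so it sums to one.

Set $h=G\,L\,\mathbf 1_{L\le M}$ and, for fixed $\tau$,
$$
\bar h(\tau)=\mathbb E\,h(\tau,\zeta^0),\qquad \hat h(\tau)=\frac1N\sum_{j=1}^Nh(\tau,\zeta^j).
$$
The left-hand side of the claim is at least $\mathbb E\sum_\tau Q(\tau)\hat h(\tau)$. The first term on the right equals $\mathbb E\sum_\tau Q(\tau)\bar h(\tau)$. It is thus enough to bound $\mathbb E\max_\tau(\bar h(\tau)-\hat h(\tau))$.

For fixed $\tau$, we have $h\ge0$ and $\mathbb Eh^2\le M\,\mathbb EL=M$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get for every $s>0$
$$
\mathbb E\,e^{s(\bar h(\tau)-\hat h(\tau))}\le e^{s^2M/(2N)}.
$$
The expected maximum is then at most $s^{-1}\log K+sM/(2N)$, and we optimize over $s$. ∎

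From now on we assume $\varepsilon\le1/6$. Otherwise the lower bounds are negative, and they hold because the minimax values are non-negative. Note that $B\ge5$. We set
$$
\theta=\varepsilon/\log B,\qquad M=N/B^6,
$$
so that $\theta\log N=\varepsilon^{-2}$ and $\log M=(1-6\varepsilon^3)\log N$.

**Lemma 3 (Moments of a likelihood ratio).** *If $r\le B^2$ is a probability density with respect to a law $\mu$, then*
$$
1\le\mathbb E_\mu[r^{1+\theta}]\le1+\theta e^{3\varepsilon}\,\mathbb E_\mu[r\log r].
$$

*Proof.* The first inequality is Jensen's. For the second, consider $r^{1+\theta}-1-(1+\theta)(r-1)$ and $r\log r-r+1$. Both vanish at $r=1$, together with their derivatives. On $(0,B^2]$, the ratio of their second derivatives is
$$
\theta(1+\theta)r^\theta\le\theta(1+\varepsilon)e^{2\varepsilon}\le\theta e^{3\varepsilon}.
$$
The same bound then holds for the ratio of the functions, and we integrate against $\mu$. ∎

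Call a hint *regular* if every $z$ in the support of $Z$ has probability at least $B^{-2}$ and is an optimal prediction for $P(\cdot\mid Z=z)$.

**Lemma 4 (Regularization).** *For every hint $P$, there are a regular hint $P'$ and $\delta\in[0,|\mathcal Z|B^{-2}]$ such that, for all $a$ and all kernels $q$,*
$$
V_a(P)\le(1-\delta)V_a(P')+\delta,\qquad I_q(P)\ge(1-\delta)I_q(P'),\qquad P_Y\ge(1-\delta)P'_Y.
$$

*Proof.* In the agnostic case, first replace $Z$ by an optimal prediction for $P(\cdot\mid Z)$. This keeps $P_Y$, does not decrease $V_a$, and does not increase $I_q$. The laws for which a given prediction is optimal form a convex set, so the new $Z$ is optimal given its own value. In the well-specified case, this holds already.

Let $\delta$ be the total probability of the values of $Z$ that have probability below $B^{-2}$. Let $P'$ be the law conditioned on the other values. The first and third inequalities are immediate. The second is the concavity of mutual information in the law of $Z$. ∎

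### B.2 Proof of the lower bounds

**Step 1: a finite family of hints.** Let $R'=(1-5\varepsilon)R$, and write
$$
\Lambda(\lambda,P)=\min_{(a,q)\in\mathcal A}\{V_a(P)-\lambda I_q(P)\}.
$$
Let $P_0$ be a regular hint with constant $Z$. It leaks nothing, and $\Lambda(\lambda,P_0)\ge0$.

Set $\lambda_u=u/(B^2R')$. For $u=1,\dots,B^2$, there is a regular hint $P_u$ with
$$
\Lambda(\lambda_u,P_u)\ge\Lambda(\lambda_u)-|\mathcal Z|B^{-2}.
$$
Indeed, apply Lemma 4 to a maximizer in (1). Take $P_u=P'$ if $\Lambda(\lambda_u,P')\ge0$, and $P_u=P_0$ otherwise.

Let $v=\Phi(R')-(|\mathcal Z|+1)B^{-2}$. We claim that, for every $\lambda\ge0$,
$$
\lambda R'+\max_{0\le u\le B^2}\Lambda(\lambda,P_u)\ge v.
$$
If $\lambda\in[\lambda_{u-1},\lambda_u]$, then $\lambda R'\ge\lambda_uR'-B^{-2}$ and $\Lambda(\lambda,P_u)\ge\Lambda(\lambda_u,P_u)$, which gives the claim. If $\lambda\ge1/R'$, use $P_0$ and $\Phi\le1$.

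Now let $(v_u,i_u)$ be any numbers with $i_0=0$ and $v_u-\lambda i_u\ge\Lambda(\lambda,P_u)$ for all $u$ and all $\lambda\ge0$. By linear programming duality, there is a probability vector $\omega$ such that
$$
\sum_u\omega_ui_u\le R',\qquad\sum_u\omega_uv_u\ge v.\tag{2}
$$

**Step 2: the hard class.** A codeword is an array $\zeta=(\zeta_{t,u})$, with $t\le T+1$ and $0\le u\le B^2$. Its entries are independent, and $\zeta_{t,u}$ has the law of $Z$ under $P_u$. Draw i.i.d. codewords $\zeta^0,\dots,\zeta^N$.

Each round has a type $U_t$, and the input is
$$
X_t=(U_t,\zeta^1_{t,U_t},\dots,\zeta^N_{t,U_t}).
$$
The class consists of the coordinate maps $f_j(X_t)=\zeta^j_{t,U_t}$, for $1\le j\le N$. Under $\mathbb P_j$, the output $Y_t$ is drawn from $P_{U_t}(\cdot\mid Z=\zeta^j_{t,U_t})$. For $j\ge1$ this is admissible, with $f^*=f_j$. Under $\mathbb P_0$, the outputs follow a codeword that is not shown to the learner.

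The types are chosen as follows.

- *For Theorem 1*, they are i.i.d. with the law $\omega$ given by (2) for $(v_u,i_u)=(V(P_u),I(P_u))$. The data are then i.i.d. under each $\mathbb P_j$. Round $T+1$ serves as a test point, with $a_{T+1}=\hat f(X_{T+1})$.
- *For Theorem 2*, describe the learner by the law of its move given the observed past and the current input. Given the observed past, average this law over a fresh input of type $u$. Let $(v_u,i_u)$ be the resulting mean of $(V_a(P_u),I_q(P_u))$. The adversary draws $U_t$ from the law $\omega$ given by (2).

**Step 3: decoupling.** Fix a round $t$, with $t=T+1$ for Theorem 1 and $t\le T$ for Theorem 2. Let $\tau$ collect the types, moves and answers of the rounds before $t$, together with $U_t$ and $a_t$. The number $K$ of its values satisfies
$$
\log K\le(T+1)\log\big((B^2+1)|\mathcal Z||\mathcal Q||\mathcal O|\big)\le2B^2.
$$
The rules that produce types and moves only involve $\tau$ and $\zeta^1,\dots,\zeta^N$, and they are the same for all $j$. The hypothesis of Lemma 2 therefore holds, with
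$$
\pi(\tau,\zeta)=\prod_{s<t}P_{U_s}\big(O_{q_s}=O_s\mid Z=\zeta_{s,U_s}\big).
$$
By Bayes' rule, $L=L(\tau,\zeta^0)$ equals $\prod_{s<t}r_s$, where
$$
r_s=\frac{P_{U_s}(Z=\zeta^0_{s,U_s}\mid O_{q_s}=O_s)}{P_{U_s}(Z=\zeta^0_{s,U_s})}\le B^2.
$$
Take
$$
G(\tau,\zeta)=\mathbb E_{P_{U_t}}\big[\ell(a_t,Y)-\ell(Z,Y)\mid Z=\zeta_{t,U_t}\big],
$$
which lies in $[0,1]$ by regularity. For $j\ge1$, the quantity $\mathbb E_jG(\tau,\zeta^j)$ is the expected excess loss of round $t$ against $f_j$.

Under $\mathbb P_0$, given $U_t$, the entry $\zeta^0_{t,U_t}$ is independent of $(a_t,L)$. The second inequality in (2) then gives
$$
\mathbb E_0[G\,\mathbf 1_{L\le M}]=\mathbb E_0[V_{a_t}(P_{U_t})\,\mathbf 1_{L\le M}]\ge\max(v,0)\,\mathbb P_0(L\le M).
$$

**Step 4: the likelihood ratio stays small.** Under $\mathbb P_0$, the entry $\zeta^0_{s,U_s}$ is still fresh when $q_s$ is chosen. Condition on everything that precedes the answer, except this entry. Lemma 3, applied to each possible answer, bounds the conditional mean of $r_s^\theta$ by
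$$
1+\theta e^{3\varepsilon}I_{q_s}(P_{U_s}).
$$
For Theorem 2, we average over $(U_s,q_s)$ given the past, and use the first inequality in (2). For Theorem 1, we condition on all the inputs, bound $I_{q_s}$ by $I$, and then average over the i.i.d. types. In both cases,
$$
\mathbb E_0L^\theta\le\exp(\theta e^{3\varepsilon}R'T).
$$
Since $e^{3\varepsilon}R'T\le e^{-2\varepsilon}\log N$, Markov's inequality yields
$$
\mathbb P_0(L>M)\le\exp\big(-\varepsilon^{-2}(1-6\varepsilon^3-e^{-2\varepsilon})\big)\le e^{-1/\varepsilon}\le\varepsilon.\tag{3}
$$

**Step 5: conclusion.** The error term in Lemma 2 is at most $2B^{-2}$. Moreover, $\Phi(R')\ge(1-5\varepsilon)\Phi(R)$, because $\Lambda\ge0$. On average over $j\ge1$, the excess loss of round $t$ is thus at least
$$
(1-\varepsilon)v-2B^{-2}\ge(1-6\varepsilon)\Phi(R)-(|\mathcal Z|+3)B^{-2}\ge(1-6\varepsilon)\Phi(R)-2T^{-2}.
$$
Taking $t=T+1$ proves Theorem 1. Summing over $t\le T$ proves Theorem 2. ∎

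## C Proof of Theorem 3

Let $\bar\Psi$ be the least concave majorant of $\Psi$ on $[0,\infty)$. Both functions are non-decreasing, with values in $[0,1]$.

### C.1 Behavior of $\Psi$ near zero

**Lemma 5.** *As $R\to0$, we have $\Psi(R)\ge c\sqrt R$ for some $c>0$, and $\bar\Psi(R)\sim\Psi(R)$.*

*Proof.* The function $H(p)=\min_a\mathbb E_p\,\ell(a,Y)$ is concave and piecewise linear. It is not affine, since a prediction that is optimal at an interior point would otherwise be optimal everywhere. Hence there are an interior point $p$, a direction $e$ and $c'>0$ such that, for small $\delta>0$,
$$
H(p)-\tfrac12H(p+\delta e)-\tfrac12H(p-\delta e)=c'\delta.
$$
Draw a fair sign, draw $Y$ from $p\pm\delta e$ accordingly, and let $Z$ be optimal for that law. This hint has value $c'\delta$, and $I^{\rm res}\le I(Z;Y)=O(\delta^2)$. This proves the first claim.

If $\Psi(0+)>0$, the bound $\bar\Psi(R)\le\Psi(\delta)+R/\delta$, valid for all $\delta>0$, proves the second claim.

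Suppose now that $\Psi(0+)=0$. The function $\Psi$ is definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). In an o-minimal expansion of the real field, a definable function of one variable is $C^2$ outside a finite set, and a definable subset of $\mathbb R$ is a finite union of points and intervals (van den Dries, 1998). Hence $\Psi''$ exists and has constant sign on some interval $(0,R_0)$.

Convexity would give $\Psi(R)=O(R)$, which contradicts the first claim. So $\Psi$ is concave on $(0,R_0)$, and $\Psi'(0+)=\infty$. For small $R$, the tangent at $R$ dominates $\Psi$ on $[0,R_0)$, and it exceeds one from $R_0$ onward. Therefore $\bar\Psi(R)=\Psi(R)$. ∎

By Lemma 5 and the concavity of $\bar\Psi$, multiplying $R$ by $1+o(1)$ only multiplies $\Psi(R)$ by $1+o(1)$. Additive terms of order $T^{-2}$ are also negligible.

### C.2 Upper bound

Replace each input by its vector of predictions, which makes $\mathcal X$ finite. There are then finitely many deterministic learners. By the minimax theorem, it is enough to bound the Bayes risk under any finitely supported prior on $\rho$. Under such a prior, $f^*$ is a random element of $\mathcal F$.

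The learner processes $T'=\lfloor T-D\sqrt{T\log T}\rfloor$ inputs in turn. Let $P_t$ be the law of $(f^*(X_t),Y_t)$ given the observed past and $X_t$. The learner selects a tree that attains $I^{\rm res}(P_t)$. If $d_t\ge1$ is its mean depth under $P_t$, the learner runs it with probability $1/d_t$, and asks nothing otherwise.

The conditional information that the round gives on $f^*(X_t)$ is then $I^{\rm res}(P_t)$, and the information on $f^*$ is at least as large. By the chain rule,
$$
\sum_{t\le T'}\mathbb E\,I^{\rm res}(P_t)\le\log N.
$$
Let $f_t(x)$ minimize the posterior expected loss given the past and $X_t=x$. Its Bayes excess risk is $\mathbb E\,V(P_t)$, which is at most $\mathbb E\,\bar\Psi(I^{\rm res}(P_t))$. By Jensen's inequality, a uniformly chosen $f_t$ has excess risk at most $\bar\Psi(\log N/T')$.

The number of questions in a round lies in $[0,D]$ and has conditional mean one. By the Azuma–Hoeffding inequality, the budget is exceeded with probability at most $T^{-2}$. In that event the learner stops and outputs anything. Thus
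$$
\mathcal E^{\rm res}\le\bar\Psi(\log N/T')+T^{-2}=(1+o(1))\Psi(R).
$$

### C.3 Lower bound

Keep $B$, $\varepsilon$, $\theta$ and $M$ as before, with $\mathcal Q=\mathcal S$, so that $\varepsilon\to0$. Set $R'=(1-6\varepsilon)R$.

In Lemma 4, the mean depth of a tree under $P$ is at most $1+\delta D$ times its mean depth under $P'$. Hence $I^{\rm res}(P')\le(1+O(T^{-2}))\,I^{\rm res}(P)$. We can therefore fix a regular hint $P$ with
$$
I^{\rm res}(P)\le R',\qquad V(P)\ge(1-o(1))\Psi(R).
$$

Use the construction of Appendix B.2 with this single type. Codewords now have $n+1$ entries, for the pool and a test point. Let $\tau$ collect the $T$ indices, sets and answers, together with the prediction on the test point. Since $n\le e^T$, we have $\log K=O(T^2)$.

Let $C_i$ be the set of outputs compatible with the answers about $Y_i$. Lemma 2 applies with $\pi(\tau,\zeta)=\prod_{i\le n}P(Y\in C_i\mid Z=\zeta_i)$. As in Step 3, it gives
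$$
\mathcal E^{\rm res}\ge V(P)\,\mathbb P_0(L\le M)-O(T^{-2}).
$$
It remains to prove (3), although the learner may now move back and forth between samples.

For a set $C$ of positive probability, define
$$
F(C)=\sum_zP(Z=z)\Big(\frac{P(Z=z\mid Y\in C)}{P(Z=z)}\Big)^{1+\theta}.
$$
Under $\mathbb P_0$, given what the learner has seen, the pairs $(\zeta^0_i,Y_i)$ are independent with laws $P(\cdot\mid Y\in C_i)$. Hence $\mathbb E_0L^\theta=\mathbb E_0\prod_iF(C_i)$.

Let $x=\theta e^{4\varepsilon}R'$, so that $xD\le\varepsilon$ eventually. Define
$$
W(C)=\max\ \mathbb E_P\big[F(C(Y))\,e^{-x\,d(Y)}\mid Y\in C\big],
$$
where the maximum runs over the trees started from the candidate set $C$, including the empty tree. Then $W\ge F$. Moreover, if one more question turns $C$ into $C'$, then $e^{-x}\,\mathbb E[W(C')\mid Y\in C]\le W(C)$.

We claim that $W(\mathcal Y)=1$. The empty tree gives the value one. For any other tree, Lemma 3 and the inequality $1-e^{-xd}\ge xd\,e^{-xD}$ give
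$$
\begin{aligned}
\mathbb E\big[F(C(Y))\,e^{-xd(Y)}\big]
&\le\mathbb E[F(C(Y))-1]+\mathbb E\,e^{-xd(Y)}\\
&\le1+\big(\theta e^{3\varepsilon}R'-xe^{-xD}\big)\,\mathbb E\,d(Y)\ \le\ 1.
\end{aligned}
$$

Let $C_i^t$ be the candidate sets after $t$ questions. We have shown that $e^{-xt}\prod_iW(C_i^t)$ is a supermartingale under $\mathbb P_0$, started at one. Hence
$$
\mathbb E_0L^\theta\le e^{xT}\le\exp(\theta e^{-2\varepsilon}\log N),
$$
and (3) follows as before. ∎

## D Computations for Section 4

Let $\mu$ be the law of $Z$, and let $Z'\sim\mu$ be independent of $Y$. Bounding a minimum by an average gives
$$
V(P)\le\sum_a\mu(a)V_a(P)=\mathbb E\,\ell(Z',Y)-\mathbb E\,\ell(Z,Y).\tag{4}
$$

Next, let $b:\mathcal Y\to\{-1,1\}$ be a yes/no question. Set $\xi=\mathbb E[b(Y)\mid Z]$ and $\sigma_b^2=\operatorname{Var}\xi$. For every $k\ge1$,
$$
\mathbb E\xi^{2k}\ge\big((\mathbb E\xi)^2+\sigma_b^2\big)^k\ge(\mathbb E\xi)^{2k}+\sigma_b^{2k}.
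$$
Summing the series that defines $J$, we obtain
$$
I(Z;b(Y))=\mathbb EJ(\xi)-J(\mathbb E\xi)\ge J(\sigma_b)\ge\sigma_b^2/2.\tag{5}
$$

### D.1 Proof of Proposition 1

*Part 1.* Let $b$ be uniform among the balanced sign vectors. Then $\mathbf 1_{z=y}=\frac1m+(1-\frac1m)\,\mathbb E_b[b(z)b(y)]$. By (4) and (5),
$$
V(P)\le(1-\tfrac1m)\,\mathbb E_b\operatorname{Cov}(b(Z),b(Y))\le(1-\tfrac1m)\max_b\sigma_b\le(1-\tfrac1m)J^{-1}(I(P)).\tag{6}
$$
Since $J^{-1}$ is concave, this gives the upper bound.

Conversely, for any $m$, let $Z$ be uniform. Let $Y=Z$ with probability $x$, and let $Y$ be uniform otherwise. This hint has value $(1-\frac1m)x$. A non-constant question $b$ with mean $u$ leaks
$$
i(x)=\mathbb E\,J\big(u+x(b(Z)-u)\big)-J(u).
$$
We have $i(0)=i'(0)=0$ and
$$
i''(x)=\frac{(1-u^2)(1+x)}{(1-x)\big((1+x)^2-u^2(1-x)^2\big)}\le\frac1{1-x^2}=J''(x).
$$
Hence $I(P)\le J(x)$, which matches (6).

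*Part 2.* Here $Z=Y$. A question $b$ with mean $u$ leaks $\log2-J(u)\ge(1-u^2)\log2$, and $\operatorname{Var}b(Y)=1-u^2$. The first inequality in (6) gives $V(P)\le(1-\frac1m)I(P)/\log2$. Point masses and the uniform law attain the two ends of this segment.

*Part 3.* The lower bound was obtained in Part 1. For the upper bound, let $p$ be the law of $Y$, and consider $(\mathbf 1_{Z=z}-\mu_z)(\mathbf 1_{Y=z}-p_z)$. Under the product of the marginals, this variable is centered, is at most one, and has variance $\nu_z=\mu_z(1-\mu_z)p_z(1-p_z)$. The Donsker–Varadhan formula and Bernstein's moment bound give
$$
\operatorname{Cov}(\mathbf 1_{Z=z},\mathbf 1_{Y=z})\le\inf_{0<s<3}\Big\{\frac{I(P)}s+\frac{\nu_zs}{2(1-s/3)}\Big\}=\sqrt{2\nu_zI(P)}+\frac{I(P)}3.
$$
By (4), $V(P)$ is at most the sum of these covariances. By Cauchy–Schwarz, $\sum_z\sqrt{\nu_z}\le1-\frac1m$. Hence $\Phi(R)\le(1-\frac1m)\sqrt{2R}+mR/3$.

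With full labels, (4) and Pinsker's inequality give $V\le\sqrt{I/2}$. The hint of Part 1, built on two classes, has $V=x/2$ and $I=J(x)$, which matches this bound as $x\to0$. ∎

### D.2 Proof of Proposition 2

Take a decomposition of $\ell$, rescaled so that $\|\varphi\|\le1$ and $\|\psi\|\le\gamma$. By adding a coordinate on which $\psi$ vanishes, we may assume that $\|\varphi(y)\|=1$ for all $y$. Let $\bar\varphi(z)=\mathbb E[\varphi(Y)\mid Z=z]-\mathbb E\varphi(Y)$. By (4),
$$
V(P)\le-\mathbb E\langle\psi(Z),\bar\varphi(Z)\rangle\le\gamma\,\big(\mathbb E\|\bar\varphi(Z)\|^2\big)^{1/2}.
$$
We use the rounding argument of Nesterov (1998). Let $b(y)=\operatorname{sign}\langle g,\varphi(y)\rangle$, with $g$ a standard Gaussian vector. Then $\mathbb E_g[b(y)b(y')]=\frac2\pi\arcsin\langle\varphi(y),\varphi(y')\rangle$. By the Schur product theorem, this matrix dominates $\frac2\pi$ times the Gram matrix of $\varphi$. With (5), we get
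$$
\mathbb E_g\,I(Z;b(Y))\ge\tfrac12\,\mathbb E_g\sigma_b^2\ge\tfrac1\pi\,\mathbb E\|\bar\varphi(Z)\|^2.
$$
The left-hand side is at most $I(P)$. It is also the leakage of the single random question whose answer is $(b,b(Y))$. This proves the upper bound.

Now let $\ell$ be homogeneous. All its rows and columns have the same mean $\bar\ell$. Write the singular value decomposition
$$
\ell(z,y)-\bar\ell=\sum_ks_k\,e_k(z)\,e'_k(y),
$$
where $s_k>0$, and both families are centered and orthonormal for the uniform measures.

The functions $\sum_ks_ke_k^2$ and $\sum_ks_k(e'_k)^2$ are invariant under the group, hence constant and equal to $\sum_ks_k$. This gives $\Gamma\le\sum_ks_k$. Conversely, any decomposition satisfies $\sum_ks_k=\sum_k\langle\mathbb E[e_k\psi],\mathbb E[e'_k\varphi]\rangle$. The Cauchy–Schwarz and Bessel inequalities then give $\sum_ks_k\le\Gamma$.

For small $\delta$, consider the hint with density $1-\delta\sum_ke_k(z)e'_k(y)$ with respect to the uniform measure. Its marginals are uniform, and its value is $\delta\Gamma$. For a non-constant question $b$ with mean $u$, Bessel's inequality gives $\sigma_b^2\le\delta^2(1-u^2)$. Since $J''(u)=1/(1-u^2)$, a Taylor expansion of the identity in (5) gives $I(P)\le\delta^2/2+O(\delta^3)$. The lower bound follows. ∎

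### D.3 Proof of Proposition 3

A hint consists of a law $\mu$ of the class $Z$ and a kernel from $Z$ to $S$. Its value is $1-\max_z\mu(z)$.

Suppose first that $\mu$ is uniform on a set $A$ of size $k$. Then $\mathbb E|S\cap A|\le1+\eta(k-1)$. By concavity of $\operatorname{Log}$,
$$
I(Z;S)\ge\log k-\mathbb E\log|S\cap A|\ge R_k.
$$
Equality holds when $S$ consists of $Z$ and a uniform random subset of $A\setminus\{Z\}$, whose size has mean $\eta(k-1)$ and is supported on the two nearest integers.

Any $\mu$ can be written as $\sum_k\omega_k\mu_k$, where $\mu_k$ is uniform on the $k$ most likely classes. The value of the hint is then $\sum_k\omega_k(1-1/k)$. By concavity of mutual information in $\mu$, its leakage is at least $\sum_k\omega_kR_k$. Thus no hint lies above the stated envelope, and its vertices are attained. ∎

### D.4 Proof of Proposition 4

By Theorem 2, it is enough to compute $\Phi$ near zero.

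*Part 1.* Here $\mathcal Y=\{0,1\}^m$, the loss is $\ell(a,y)=y_a$, and playing $a$ reveals $y_a$. Write $I_a=I(Z;Y_a)$. By (5), $\operatorname{Var}\mathbb E[Y_a\mid Z]\le I_a/2$. Therefore
$$
\begin{aligned}
\sum_a\mu_aV_a&=-\sum_a\operatorname{Cov}(\mathbf 1_{Z=a},Y_a)\\
&\le\sum_a\sqrt{\mu_a(1-\mu_a)I_a/2}\ \le\ \Big(\frac{m-1}2\sum_a\mu_aI_a\Big)^{1/2}.
\end{aligned}
$$
Hence $\Lambda(\lambda)\le(m-1)/(8\lambda)$, and $\Phi(R)\le\sqrt{(m-1)R/2}$.

Conversely, let $Z$ be uniform, and let $\mathbb E[Y_a\mid Z]=\frac12-\delta(\mathbf 1_{Z=a}-\frac1m)$. For every $a$,
$$
V_a=\delta\,\frac{m-1}m,\qquad I_a\sim2\delta^2\,\frac{m-1}{m^2}\quad\text{as }\delta\to0.
$$
Neither quantity depends on $a$, so $\Phi(I_a)\ge V_a$. This matches the upper bound.

*Part 2.* A prediction is now a label together with the decision to pay. Both $\Phi$ and the regret scale linearly with the loss, so its range is immaterial.

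A hint gains nothing from recommending to pay, so we take $Z$ binary. By Appendix D.1, a binary hint with $I(Z;Y)=J(x)$ has value at most $x/2$, and this is attained. Comparing the moves that pay with those that do not, we get
$$
\Lambda(\lambda)=\max_{x\in[0,1]}\big\{x/2-(\lambda J(x)-c)_+\big\}.
$$
For large $\lambda$, the maximum is attained at $\lambda J(x)=c$, so that $\Lambda(\lambda)\sim\sqrt{c/(2\lambda)}$. Since $\Lambda$ is positive and non-increasing, only large values of $\lambda$ matter as $R\to0$. Minimizing $\lambda R+\sqrt{c/(2\lambda)}$ gives $\Phi(R)\sim\frac32(cR)^{1/3}$. ∎
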